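# Reproducing Classical Auctions on $k$-Connected Social Networks: An Exact Trade-off for Meta-mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-mechanism turns a classical auction into an auction over a social network, in which buyers must be given a reason to invite their competitors. Fang, Zhang, Liu and Khoussainov measure their meta-mechanisms against two benchmarks: the classical auction among the seller's neighbours, and the classical auction among the whole population. Their theorems concern the first. This paper asks when the second can be attained exactly, and at what cost to the first.

We consider classical mechanisms that are incentive compatible, individually rational and never pay a buyer. For every $k\ge2$ we give a polynomial-time meta-mechanism that preserves these properties on all directed networks. It returns exactly the whole-population outcome whenever no reachable buyer can be cut off from the seller by fewer than $k$ other buyers. On every network, with probability at least $1-1/\lfloor k/2\rfloor$, it returns the classical outcome on a set containing all the seller's neighbours. No incentive compatible, individually rational and deficit-free meta-mechanism with the first guarantee can improve this probability. In particular, VCG and the standard truthful combinatorial auctions keep their classical welfare and revenue on all 2-connected networks, without a deficit on any other network.

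## 1 Introduction

Auctions over social networks let a seller reach buyers she does not know. She informs her neighbours, they inform theirs, and the market grows by word of mouth. Each invitation may bring in a rival, so a mechanism that is truthful for a fixed set of buyers usually stops being truthful when the buyers determine that set [11].

Most remedies are built for one auction scenario. Fang, Zhang, Liu and Khoussainov [4] proposed *meta-mechanisms*, which take a classical mechanism $\tilde{\mathcal M}$ as input and return a mechanism over networks. They use two benchmarks. FIRST runs $\tilde{\mathcal M}$ on the seller's neighbours, and ALL runs it on everybody in the network. Their welfare theorems give FIRST as a lower bound when $\tilde{\mathcal M}$ maximises welfare, while their comparison with ALL is experimental. The bound FIRST is also met by ignoring every invitation.

This suggests the following question: *on which networks can a meta-mechanism return exactly ALL, and how much of FIRST can it then retain on the remaining networks?*

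The two parts of the question cannot be treated separately. A mechanism that runs ALL on well-connected networks and FIRST elsewhere is not truthful, because a neighbour of the seller may hide an edge to trigger the smaller auction. Some loss must occur between the two regimes. We determine this loss exactly.

**Contributions.** Call a network *$k$-connected* if no reachable buyer can be cut off from the seller by fewer than $k$ other buyers. We consider classical mechanisms that satisfy incentive compatibility (IC), individual rationality (IR) and no reward (NR), meaning that payments are non-negative. NR implies non-deficiency (ND).

1. We introduce the meta-mechanism *MetaBand*. It preserves IC, IR and NR on all networks, calls $\tilde{\mathcal M}$ at most once, and does not need the non-sensitivity assumption of [4]. For $k\ge2$ it equals ALL on every $k$-connected network (Section 3).
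2. Suppose we want ALL with probability $\alpha$ on $k$-connected networks. Suppose we also want, with probability $\beta$ on every network, the classical outcome on some set containing the seller's neighbours. We prove that IC, IR and ND allow this for every such $\tilde{\mathcal M}$ if and only if
$$\alpha\le\lfloor k/2\rfloor\,(1-\beta).$$
So connectivity two is necessary and sufficient for ALL, and connectivity four is necessary and sufficient to combine it with some $\beta>0$. The impossibility holds even if the network mechanism knows $\tilde{\mathcal M}$, pays rewards and is IC only in expectation (Section 4).
3. On 2-connected networks we obtain optimal welfare, and the classical polynomial-time approximation ratios, against the whole population. For universally IC, IR and NR mechanisms, the same inequality governs the probabilities of reaching the two optimal welfare levels, already with single-minded buyers. For the expected welfare of NR mechanisms, our loss is optimal for $k\le4$ and within a factor of two of optimal for larger $k$ (Section 5).

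**Related work.** Li et al. [11] introduced the model and the single-item mechanism IDM. They also showed that the network version of VCG can run a deficit. The NR property was considered for multi-unit auctions in [5]. For combinatorial auctions, Li et al. [12] compose single-item network auctions. Guo et al. [8] give two monotonicity conditions under which an allocation rule is implementable on networks, and apply them to single-minded buyers. They observe that the first condition can lead to a deficit and the second can exclude efficiency.

The closest positive results are the single-item auctions of Zhang, Zheng and Zhao [14]. One coincides with Myerson's auction on networks without critical buyers, which are our 2-connected networks. Another runs Myerson's auction when a prescribed number of buyers join, and when more join it gives a buyer what she could have obtained by hiding. We use this last idea too, but assume no knowledge of the number of buyers. Renou and Tomala [13] show that a form of 2-connectivity governs Bayesian implementation when messages are relayed through a fixed communication network. In our setting the network itself is private information.

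Our construction adapts the randomly placed thresholds of Goldberg and Hartline [6] and the cross-checking of Ha and Hartline [9], which serves an agent only if certain estimates made without her agree. It also resembles the propose-test-release method of Dwork and Lei [3]. Unlike cross-checking, our test depends on the tested buyer's own invitations. It does so monotonically, which is how we reach connectivity two. We know of no earlier general transformation that attains ALL, and of no earlier bound on the trade-off above. See [7] for a survey of the area.

## 2 Preliminaries

We use the model of [4, 11]. A seller $s$ has $m$ indivisible items, and $B$ is a finite set of potential buyers. The seller's neighbours form a set $r_s\subseteq B$. Buyer $i$ has a *profile* $\theta_i=(v_i,r_i)$, consisting of a normalised monotone valuation on bundles and a set of neighbours $r_i\subseteq B\setminus\{i\}$. She may report any valuation allowed by the auction scenario and any subset of $r_i$.

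A global profile $\theta$ defines a directed graph with edges from $s$ to $r_s$ and from each $i$ to $r_i$. The buyers reachable from $s$ *join* the auction, and $J(\theta)$ denotes their set. Some members of $B$ may be unreachable even when everybody is truthful. Whether a buyer joins does not depend on her own report.

A *mechanism* maps the reports of those who join to an *outcome*, which consists of disjoint bundles $x_i$ and payments $p_i$. Buyers who do not join receive nothing and pay nothing. The utility of $i$ is $v_i(x_i)-p_i$, and the social welfare is $\mathsf{SW}=\sum_i v_i(x_i)$. We use four properties.

- **IC:** whatever the others report, reporting her true profile maximises a buyer's utility.
- **IR:** a truthful buyer has non-negative utility.
- **ND:** $\sum_i p_i\ge0$ at every profile.
- **NR:** $p_i\ge0$ for every buyer at every profile.

A randomised mechanism is a distribution over deterministic ones. It has a property *universally* if each of them has it. It has the property *in expectation* if the defining inequalities hold for expected utilities and payments.

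**The classical model.** A classical mechanism $\tilde{\mathcal M}$ takes a set $S\subseteq B$ with its valuations $v_S$ and returns an outcome $\tilde{\mathcal M}(v_S)$. Buyers outside $S$ receive nothing and pay nothing. Its properties are required for each fixed $S$. The benchmark ALL is $\tilde{\mathcal M}(v_{J(\theta)})$, and FIRST is $\tilde{\mathcal M}(v_{r_s})$. We write $\mathsf{OPT}(S)$ for the largest welfare attainable by the buyers in $S$.

**Definition 1.** The *connectivity* $\kappa_j$ of a buyer $j\notin r_s$ is the largest number of paths from $s$ to $j$ that share no intermediate vertex. For $j\in r_s$ put $\kappa_j=\infty$. The network is *$k$-connected* if $\kappa_j\ge k$ for every $j\in J(\theta)$.

By Menger's theorem this agrees with the description in Section 1. A buyer has connectivity $0$ exactly when she does not join. For an example, start with $k+1$ mutual friends and let each newcomer befriend at least $k$ earlier agents. The resulting network is $k$-connected whichever agent is the seller.

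**Definition 2.** A randomised mechanism over networks is an *$(\alpha,\beta,k)$-extension* of a deterministic classical mechanism $\tilde{\mathcal M}$ if:

- (i) at every $\theta$ whose network is $k$-connected, its outcome is $\tilde{\mathcal M}(v_{J(\theta)})$ with probability at least $\alpha$;
- (ii) at every $\theta$, with probability at least $\beta$, its outcome is $\tilde{\mathcal M}(v_S)$ for some $S$ with $r_s\subseteq S\subseteq J(\theta)$.

When $\tilde{\mathcal M}$ maximises welfare, the event in (ii) gives $\mathsf{SW}\ge\mathsf{OPT}(r_s)$. This is the welfare bound of [4].

## 3 Meta-Mechanism for Well-Connected Networks

### 3.1 Method

One buyer may change the connectivity of many others, but she changes each by at most one. So if no connectivity lies in a given band of integers, no single buyer can move anyone from one side of the band to the other. We then run $\tilde{\mathcal M}$ on the buyers above the band. If some connectivity lies strictly inside the band, no single buyer can empty the band, and we use a fallback. The remaining networks have a connectivity on the border of the band. There we decide separately for each buyer whether to serve her.

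Fix integers $1\le\lambda\le\mu$ and a *fallback* $\mathcal F$, which is any mechanism over networks. The following notions refer to the reported network.

- **Reduced connectivity.** $\kappa_j^{-i}$ is the connectivity of $j$ after all edges leaving $i$ are deleted.
- **Core.** $S=\{j:\kappa_j>\mu\}$. It contains $r_s$, and all its members have joined.
- **Cleared buyer.** A joined buyer $i$ is *cleared* if every $j\in B$ satisfies
$$\kappa_j>\mu\quad\text{or}\quad\kappa_j^{-i}<\lambda .$$
- **Diverted buyer.** A joined buyer $i$ is *diverted* if some $j\in B$ satisfies
$$\kappa_j>\lambda\quad\text{and}\quad\kappa_j^{-i}<\mu .$$

A buyer $j$ who has not joined has $\kappa_j=\kappa_j^{-i}=0$ and affects neither test. The seller therefore does not need to know $B$.

> **Algorithm 1: MetaBand with band $[\lambda,\mu]$**
>
> *Input:* reports $\theta'$, classical mechanism $\tilde{\mathcal M}$, fallback $\mathcal F$.
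>
> 1. Compute $\kappa_j$ and $\kappa_j^{-i}$ for all joined $i,j$, and the core $S$.
> 2. Give each cleared buyer her bundle and payment in $\tilde{\mathcal M}(v'_S)$.
> 3. Give each diverted buyer her bundle and payment in $\mathcal F(\theta')$.
> 4. Give every other buyer nothing and charge her nothing.

For $k\ge2$, put $h=\lfloor k/2\rfloor$. The meta-mechanism **MetaBand-$k$** draws $\tau$ uniformly from $\{0,\dots,h-1\}$ and runs Algorithm 1 with the band $[h-\tau,h+\tau]$. Unless stated otherwise its fallback is FIRST, which inherits IC, IR and NR from $\tilde{\mathcal M}$ because it ignores invitations.

MetaBand-2 uses the band $[1,1]$ and no randomness. To illustrate it, let $r_s=\{a,b\}$ and let both $a$ and $b$ know a third buyer $c$. If both invite $c$, everybody is cleared and the auction runs on $\{a,b,c\}$. If $a$ hides $c$, then $\kappa_c=\kappa_c^{-a}=1$, so $a$ receives nothing. In that network $b$ is cleared and receives her outcome in the auction on $\{a,b\}$. This is what she would obtain by hiding $c$ as well.

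### 3.2 Analysis

**Lemma 1.** *Fix the reports of all buyers but $i$. For every $j$, the number $\kappa_j^{-i}$ does not depend on $i$'s report, and $\kappa_j$ does not decrease when $i$ reports more neighbours. Moreover $\kappa_j-1\le\kappa_j^{-i}\le\kappa_j$.*

*Proof.* Only the lower bound needs an argument. For $j\in r_s$ both numbers are infinite. Otherwise take $\kappa_j$ paths from $s$ to $j$ that share no intermediate vertex. At most one of them uses an edge leaving $i$. ∎

**Lemma 2.** *For every band the following hold.*

- *(a) If some buyer is cleared, then no buyer is diverted.*
- *(b) A cleared buyer remains cleared if she changes her valuation and reports a superset of her reported neighbours. The same holds for a diverted buyer.*
- *(c) If $i$ is cleared, then $S=\{j:\kappa_j^{-i}\ge\lambda\}$. Hence all reports with which $i$ is cleared produce the same core.*

*Proof.* (a) Suppose $i'$ is diverted, and take $j$ with $\kappa_j>\lambda$ and $\kappa_j^{-i'}<\mu$. Lemma 1 gives $\kappa_j\le\mu$. It also gives $\kappa_j^{-i}\ge\kappa_j-1\ge\lambda$ for every $i$. So nobody is cleared.

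(b) By Lemma 1, such a change leaves each $\kappa_j^{-i}$ fixed and decreases no $\kappa_j$. Both tests are preserved.

(c) If $\kappa_j>\mu$, then $\kappa_j^{-i}\ge\mu\ge\lambda$. If $\kappa_j\le\mu$, then $\kappa_j^{-i}<\lambda$ because $i$ is cleared. ∎

By (a), at most one of Lines 2 and 3 applies at any profile. The allocation is thus part of a single feasible allocation, and is feasible. If $n$ buyers join, MetaBand-$k$ needs $O(n^2)$ maximum-flow computations and at most one call to $\tilde{\mathcal M}$.

**Theorem 3.** *If $\tilde{\mathcal M}$ and $\mathcal F$ are IC, IR and NR, then Algorithm 1 is IC, IR and NR for every band. If they have these properties universally, so does MetaBand-$k$.*

*Proof.* It suffices to treat deterministic $\tilde{\mathcal M}$ and $\mathcal F$ with a fixed band.

For **IR** and **NR**, note that each buyer receives her outcome under $\tilde{\mathcal M}$, her outcome under $\mathcal F$, or nothing at no charge.

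For **IC**, fix the other reports. Let $i$ be a joined buyer with true profile $(v_i,r_i)$, and consider a report $(v_i',r_i')$ with $r_i'\subseteq r_i$.

**Case 1:** this report makes $i$ cleared. By Lemma 2(b) and (c), she is also cleared when truthful, and the core is the same. The deviation is then a misreport of her valuation in $\tilde{\mathcal M}$ on a fixed set, which is not profitable.

**Case 2:** this report makes $i$ diverted. By Lemma 2(b), she is also diverted when truthful. The deviation is then a misreport in $\mathcal F$, which is not profitable.

**Case 3:** this report makes $i$ neither. Her utility is $0$, while her truthful utility is non-negative by IR. ∎

**Theorem 4.** *Let $k\ge2$ and let $\mathcal F$ be any fallback.*

- *(a) On every $k$-connected network, MetaBand-$k$ returns ALL with probability $1$.*
- *(b) On every network, with probability at least $1-1/\lfloor k/2\rfloor$, it returns the entire outcome of $\tilde{\mathcal M}$ on the core or the entire outcome of $\mathcal F$.*

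*In particular, for deterministic $\tilde{\mathcal M}$ and fallback FIRST, it is a $(1,\,1-1/\lfloor k/2\rfloor,\,k)$-extension.*

*Proof.* (a) Every band lies in $[1,2h-1]\subseteq[1,k-1]$. Every joined buyer has connectivity above it, so the core is $J(\theta)$ and every joined buyer is cleared.

(b) Let $\delta=\min_{j\in B}|\kappa_j-h|$. If $\tau<\delta$, no connectivity lies in the band. Then each $j$ has $\kappa_j>\mu$ or $\kappa_j^{-i}\le\kappa_j<\lambda$, so every joined buyer is cleared. If $\tau>\delta$, some $j$ has $\lambda<\kappa_j<\mu$. Since $\kappa_j^{-i}\le\kappa_j$, every joined buyer is diverted. The remaining event $\tau=\delta$ has probability at most $1/h$. ∎

## 4 Optimality of the Meta-Mechanism

### 4.1 A family of profiles

We construct many $k$-connected profiles, each linked to a common central profile by a chain of about $k/2$ steps. At each step, two buyers of one profile can deviate in opposite directions along the chain. IC will force most of the probability of an outcome to be passed on at each step. The outcomes that arrive at the centre along different chains will be incompatible.

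Fix $k\ge1$, $h=\lfloor k/2\rfloor$ and an integer $K\ge2$. For each $g\in\{1,\dots,K\}$, *group $g$* consists of the buyers
$$d^g_0,\ a^g_1,\ d^g_1,\ a^g_2,\ \dots,\ d^g_h,\ a^g_{h+1}.$$
These groups together form $r_s$. There are $K$ further buyers $b^1,\dots,b^K$, who have no neighbours.

Each buyer in $r_s$ is either *idle* or *active*. An idle buyer has no neighbours. An active $a^g_t$ has the single neighbour $b^g$. An active $d^g_t$ has all $b^f$ with $f\ne g$ as neighbours. A buyer's value is slightly higher when she is active, as specified in each proof. We use the following global profiles.

- In $C$, all $a$-buyers are active and all $d$-buyers are idle.
- For $0\le t\le h$, the profile $P^g_t$ agrees with $C$ outside group $g$. The active members of group $g$ are $a^g_1,\dots,a^g_t$ and $d^g_{t+1},\dots,d^g_h$.
- For $1\le t\le h$, the profile $Q^g_t$ is $P^g_t$ with $d^g_t$ also active.

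Three facts follow from the definitions.

**(F1)** In $P^g_0$ nobody invites $b^g$, and every other $b^f$ is invited by $(h+1)+h\ge k$ neighbours of the seller. So this network is $k$-connected, and the joined set is $B\setminus\{b^g\}$.

**(F2)** At $Q^g_t$, buyer $a^g_t$ produces $P^g_{t-1}$ by reporting her idle profile. Buyer $d^g_t$ produces $P^g_t$ by reporting hers.

**(F3)** At $C$, buyer $a^g_{h+1}$ produces $P^g_h$ by reporting her idle profile.

### 4.2 The exact trade-off

**Theorem 5.** *Let $k\ge1$ and $\alpha,\beta\in[0,1]$.*

- *(a) If $\alpha\le\lfloor k/2\rfloor(1-\beta)$, every deterministic IC, IR and NR classical mechanism has an $(\alpha,\beta,k)$-extension that is universally IC, IR and NR.*
- *(b) Otherwise, some deterministic IC, IR and NR classical mechanism for a single item has no $(\alpha,\beta,k)$-extension that is IC in expectation, universally IR and ND in expectation.*

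*Proof.* (a) If $k=1$, then $\alpha=0$ and FIRST suffices. For $k\ge2$, run MetaBand-$k$ with probability $\alpha$ and FIRST otherwise. By Theorem 4, condition (i) holds, and the event in (ii) fails with probability at most $\alpha/h\le1-\beta$. Theorem 3 gives the three properties.

(b) Use the profiles of Section 4.1 and put $\varepsilon=1/K$. Active buyers value the item at $1+\varepsilon$, and all other buyers value it at $1$.

*The classical mechanism.* It makes no payments. On a set $S$ that does not contain $r_s$, it keeps the item. On a set $S\supseteq r_s$, it allocates as follows, and keeps the item if no rule applies.

- For $0\le t\le h$, buyer $a^g_{t+1}$ wins if $S=B\setminus\{b^g\}$ and all other members of $r_s$ bid as in $P^g_t$.
- For $1\le t\le h$, buyer $d^g_t$ wins if $S\ne B\setminus\{b^g\}$ and all other members of $r_s$ bid as in $P^g_t$.

We check that there is at most one winner. If two buyers win, the two profiles named in their rules must agree on the bid of every third member of $r_s$.

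Suppose first that they belong to different groups $g$ and $f$. The two profiles differ in the bids of both $a^g_{h+1}$ and $a^f_{h+1}$, so these are the two winners. But their conditions on $S$ are incompatible.

Suppose next that both belong to group $g$. An $a$-buyer and a $d$-buyer have incompatible conditions on $S$. Two buyers of the same kind name profiles $P^g_t$ and $P^g_{t'}$ with $t<t'$. These differ in the bids of both $a^g_{t'}$ and $d^g_{t'}$, and at least one of those is a third buyer.

So the mechanism is feasible. No buyer's allocation depends on her own bid, so it is IC, IR and NR.

*The bound.* Suppose an extension with the stated properties exists. At $P^g_t$, let $x^g_t$ be the probability that $a^g_{t+1}$ receives the item and pays zero. Let $y^g_t$ be the corresponding probability for $d^g_t$. By (F1) and Definition 2,
$$x^g_0\ge\alpha,\qquad x^g_t+y^g_t\ge\beta\quad(1\le t\le h).\tag{1}$$

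Consider an active buyer who reports her idle profile. Her true value exceeds her bid, so by universal IR her utility is non-negative in every realisation. It is at least $1$ when she receives the item and pays zero. By IC and (F2), the expected utilities of $a^g_t$ and $d^g_t$ at $Q^g_t$ are therefore at least $x^g_{t-1}$ and $y^g_t$. By (F3), the expected utility of $a^g_{h+1}$ at $C$ is at least $x^g_h$.

At each of these profiles the expected utilities of all buyers are non-negative. Their sum is the expected welfare minus the expected revenue, which is at most $1+\varepsilon$ by ND. Thus
$$x^g_{t-1}+y^g_t\le1+\varepsilon\quad(1\le t\le h),\qquad \sum_{g=1}^K x^g_h\le1+\varepsilon.\tag{2}$$
Together, (1) and (2) give $x^g_t\ge x^g_{t-1}-(1-\beta)-\varepsilon$. Hence $x^g_h\ge\alpha-h(1-\beta)-h\varepsilon$ for every $g$. Summing over $g$ gives
$$\alpha-h(1-\beta)\le h\varepsilon+\frac{1+\varepsilon}{K}\le\frac{h+2}{K}.$$
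The left side is positive, so this is a contradiction for large $K$. ∎

The result extends to networks that also have a weakly attached periphery, such as trees of any size hanging from a well-connected part.

**Theorem 6.** *Let $0\le\ell<k$ be integers. Replace condition (i) of Definition 2 by the following: whenever no buyer has connectivity strictly between $\ell$ and $k$, the outcome is that of $\tilde{\mathcal M}$ on $\{j:\kappa_j\ge k\}$ with probability at least $\alpha$. Then Theorem 5 holds with $\lfloor(k-\ell)/2\rfloor$ in place of $\lfloor k/2\rfloor$.*

*Proof.* Put $h=\lfloor(k-\ell)/2\rfloor$. For (a), FIRST suffices if $h=0$. Otherwise use the bands $[\ell+h-\tau,\ell+h+\tau]$ for $0\le\tau<h$. They lie strictly between $\ell$ and $k$. On the networks in question, every joined buyer is therefore cleared and the core is $\{j:\kappa_j\ge k\}$. The proof of Theorem 4(b) applies with centre $\ell+h$, and we mix with FIRST as before.

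For (b), use Section 4.1 with this $h$. Add $\ell$ neighbours of the seller who have value $1$ and invite every $b^f$. In $P^g_0$, buyer $b^g$ now has connectivity $\ell$, and every other $b^f$ has connectivity $\ell+2h+1\ge k$. So again $x^g_0\ge\alpha$, and the rest of the proof is unchanged. ∎

## 5 Combinatorial Auctions

### 5.1 Welfare guarantees

A classical mechanism is a *$\rho$-approximation* if its expected welfare on every set $S$ is at least $\mathsf{OPT}(S)/\rho$.

**Corollary 7.** *Let $k\ge2$, and let $\tilde{\mathcal M}$ be a universally IC, IR and NR $\rho$-approximation. Then MetaBand-$k$ is universally IC, IR and ND. On $k$-connected networks its revenue is that of ALL, and*
$$\mathbb E[\mathsf{SW}]\ge\mathsf{OPT}(J(\theta))/\rho .$$
*On every network,*
$$\mathbb E[\mathsf{SW}]\ge\bigl(1-1/\lfloor k/2\rfloor\bigr)\,\mathsf{OPT}(r_s)/\rho .$$

*Proof.* Apply Theorems 3 and 4. The set on which $\tilde{\mathcal M}$ runs and the set of buyers served depend only on the network and $\tau$. They are thus independent of the coins of $\tilde{\mathcal M}$. Finally, $\mathsf{OPT}(S)\ge\mathsf{OPT}(r_s)$ whenever $S\supseteq r_s$. ∎

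The following mechanisms satisfy the hypotheses. For LOS we mean the version in [10] that ranks buyers by value divided by the square root of bundle size and charges critical values.

| Buyers | Classical mechanism | Ratio $\rho$ | Computation |
|---|---|---|---|
| general monotone | VCG with Clarke payments | $1$ | exact welfare maximisation |
| single-minded | LOS [10] | $\sqrt m$ | polynomial |
| general monotone | DNS [2] | $O(\sqrt m)$ | polynomial, with demand queries |
| sub-additive | Assadi, Kesselheim and Singla [1] | $O((\log\log m)^3)$ | polynomial, with demand queries |

### 5.2 Limits with single-minded buyers

The classical mechanism in Theorem 5(b) was designed to be hard to extend. One might hope to do better by asking only for high welfare. We show that for universally IC, IR and NR mechanisms the trade-off is the same.

In this subsection each buyer demands one publicly known bundle. She *wins* if she receives all its items, and has value zero otherwise. Two buyers *conflict* if their bundles intersect.

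**Theorem 8.** *Let $k\ge1$ and $\alpha>\lfloor k/2\rfloor(1-\beta)$. There is a single-minded scenario, with bundles of at most three items, in which no universally IC, IR and NR mechanism satisfies both of the following:*

- *$\mathsf{SW}=\mathsf{OPT}(J(\theta))$ with probability at least $\alpha$ at every profile with a $k$-connected network;*
- *$\mathsf{SW}\ge\mathsf{OPT}(r_s)$ with probability at least $\beta$ at every profile.*

For all other $\alpha,\beta\in[0,1]$, such a mechanism exists by Theorem 5(a) applied to VCG.

*Proof.* Use the profiles of Section 4.1. Create one item for each two consecutive buyers in the list $d^g_0,a^g_1,\dots,d^g_h,a^g_{h+1}$, and one for each pair $b^g,a^g_1$. Create one more item, common to $a^1_{h+1},\dots,a^K_{h+1}$. Each buyer demands the items created for her, of which there are at most three.

Put $\varepsilon=1/(4K)$ and choose $\eta>0$ with $\eta|B|<\varepsilon$. The value of $b^g$ is $2\varepsilon$. The idle value of $a^g_1$ is $1+\varepsilon$, and all other idle values are $1$. Being active adds $\eta$.

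Let $x^g_t$ and $y^g_t$ be the probabilities that $a^g_{t+1}$ and $d^g_t$ win at $P^g_t$. We first prove (1).

The set $r_s$ splits into $N=K(h+1)$ conflicting pairs $\{d^g_t,a^g_{t+1}\}$. All $d$-buyers can win together, so $\mathsf{OPT}(r_s)\ge N$. Since $a^g_1$ and $b^g$ conflict, an allocation in which some pair has no winner has welfare at most
$$N-1+2\varepsilon K+\eta|B|<N.$$
Thus $\mathsf{SW}\ge\mathsf{OPT}(r_s)$ forces a winner in every pair, and $x^g_t+y^g_t\ge\beta$.

At $P^g_0$ it is feasible to serve all $a$-buyers of group $g$, all $d$-buyers of the other groups, and all $b^f$ with $f\ne g$. This has welfare at least $N+\varepsilon+2\varepsilon(K-1)$. Since $b^g$ is absent, an allocation in which $a^g_1$ loses has welfare at most $N+2\varepsilon(K-1)+\eta|B|$, which is smaller. So $a^g_1$ wins in every optimal allocation, and (F1) gives $x^g_0\ge\alpha$.

Now fix a deterministic mechanism in the support, and fix the reports of all buyers but one. If she wins when idle, she also wins when active. Indeed, reporting her idle profile would give her utility at least $\eta$ by IR, while a loser has utility at most $0$ by NR.

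Buyers $a^g_t$ and $d^g_t$ conflict, so (F2) gives $x^g_{t-1}+y^g_t\le1$. The buyers $a^g_{h+1}$ conflict pairwise, so (F3) gives $\sum_g x^g_h\le1$. As in Theorem 5, it follows that $\alpha-h(1-\beta)\le1/K$. This fails for large $K$. ∎

We next weaken both IC and the fallback guarantee to hold in expectation.

**Theorem 9.** *Let $k\ge3$ and $\gamma>1-1/(k-2)$. There is a single-minded scenario in which no mechanism that is IC, IR and NR in expectation satisfies both of the following:*

- *$\mathsf{SW}=\mathsf{OPT}(J(\theta))$ with probability $1$ at every profile with a $k$-connected network;*
- *$\mathbb E[\mathsf{SW}]\ge\gamma\,\mathsf{OPT}(r_s)$ at every profile.*

*Proof.* Take large integers $K,T,L$, to be chosen below. The set $r_s$ consists of groups $A_1,\dots,A_K$ of $L$ buyers each. There are further buyers $b^1,\dots,b^K$, each with value $kT$ and no neighbours. Members of different groups conflict, $b^g$ conflicts with the members of $A_g$, and there are no other conflicts. One item for each conflicting pair realises this pattern.

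An *idle* member of $A_g$ has value $1$ and no neighbours. An *active* member has value $T$ and the neighbour $b^g$. Suppose a mechanism with the stated properties exists. We use the following observation.

$(*)$ *If a buyer wins with probability $x$ when idle, then with value $T$ and any neighbours she wins with probability at least $x-1/T$, the other reports being fixed.*

Indeed, by IR, reporting the idle profile gives her expected utility at least $(T-1)x$. By NR, her truthful expected utility is at most $T$ times her probability of winning. IC now gives $(*)$.

Fix $g$. Let $\Pi_t$ be the random profile in which $t$ members of $A_g$ and $k-1$ members of every other group are active. These sets are chosen uniformly and independently, and the remaining members are idle. Let $x_t$ be the probability that a uniformly chosen idle member of $A_g$ wins at $\Pi_t$. For $t\le k-1$, the active buyers and the $b$-buyers have total value at most $R=2kKT$. Also $\mathsf{OPT}(r_s)\ge L$.

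**Step 1.** Take a realisation of $\Pi_1$. Let $a$ be the active member of $A_g$, and let $d$ be any idle member of another group. Form a profile $H$ by giving $d$ value $T$ and the neighbours $b^f$ for all $f\ne g$.

If $a$ is made idle in $H$, then $b^g$ does not join and every other $b^f$ has $k$ inviters. The network is then $k$-connected. Serving $A_g$ and the joined $b$-buyers has welfare $L+(K-1)kT$. An allocation with a winner in another group has welfare at most $L+k(T-1)+(K-2)kT$, which is smaller. So every optimal allocation serves all of $A_g$, including $a$.

By $(*)$, buyer $a$ wins at $H$ with probability at least $1-1/T$. Hence $d$ wins there with probability at most $1/T$. By $(*)$ again, $d$ wins at the given realisation of $\Pi_1$ with probability at most $2/T$. Summing the contributions to welfare gives $\gamma L\le Lx_1+2KL/T+R$, that is,
$$x_1\ge\gamma-2K/T-R/L.$$

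**Step 2.** Let $1\le t\le k-2$. Activating a uniformly chosen idle member of $A_g$ turns $\Pi_t$ into $\Pi_{t+1}$. By $(*)$, some member of $A_g$ wins at $\Pi_{t+1}$ with probability at least $x_t-1/T$. In that event no other group has a winner. Otherwise the idle winners belong to one group and contribute at most $L$. Hence $\gamma L\le Lx_{t+1}+L(1-x_t+1/T)+R$, that is,
$$x_{t+1}\ge x_t-(1-\gamma)-1/T-R/L.$$

**Step 3.** The distribution of $\Pi_{k-1}$ does not depend on $g$, and at most one group has winners. So we may choose $g$ such that $A_g$ has a winner at $\Pi_{k-1}$ with probability at most $1/K$. By the first part of Step 2, $x_{k-2}\le1/K+1/T$. Combining this with Step 1 and with Step 2 for $t=1,\dots,k-3$ yields
$$\gamma-(k-3)(1-\gamma)\le\frac1K+\frac{2K+k}{T}+\frac{kR}{L}.$$
The left side is positive by assumption. Choosing first $K$, then $T$, then $L$ sufficiently large gives a contradiction. ∎

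Every 3-connected network is 2-connected. So for $k=2$ and $k=3$, no such mechanism guarantees any positive fraction of $\mathsf{OPT}(r_s)$ across all scenarios. For $k=4$ the best fraction is exactly $1/2$, attained by MetaBand-4 applied to VCG. For larger $k$ the least possible loss lies between $1/(k-2)$ and $1/\lfloor k/2\rfloor$.

Finally, we allow rewards. A deterministic mechanism that keeps the welfare bound of [4] intact cannot even approximate ALL.

**Proposition 10.** *For every $k\ge1$ there is a single-minded scenario with $k$ items and $k+1$ buyers with the following property. If a deterministic IC, IR and ND mechanism always has $\mathsf{SW}\ge\mathsf{OPT}(r_s)$, then $\mathsf{OPT}(J(\theta))/\mathsf{SW}$ is unbounded on $k$-connected networks.*

*Proof.* Let $r_s=\{a_1,\dots,a_k\}$, where $a_t$ demands item $t$. A further buyer $b$ demands all items. The $a$-buyers will have positive values, so the welfare bound makes all of them win whenever $b$ loses.

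We show by induction on $t$ that there are positive values $v_1,\dots,v_k$ such that, when exactly $a_1,\dots,a_t$ invite $b$, she loses whatever her value. For $t=0$ she does not join. The case $t=k$ proves the proposition, because that network is $k$-connected and $b$'s value can be arbitrarily large.

Take values that work for $t-1$, and let $a_t$ also invite $b$. If $b$ still always loses, we are done. Otherwise she wins with some value $z_0$. We claim that replacing $v_t$ by $w=v_t+z_0+1$ works.

Suppose not. By IC, a winner still wins, at the same price, when she raises her value. So there is a value $z>z_0$ with which $b$ wins whether $a_t$ bids $v_t$ or $w$. Fix this value for $b$.

When $a_t$ bids $v_t$, buyer $b$ pays at most $z_0$. Every $a$-buyer loses and, by IR, pays at most $0$. By ND, $a_t$ receives at most $z_0$.

When $a_t$ has value $w$, she could hide $b$ and bid $v_t$. By the induction hypothesis she would win, paying at most $v_t$. By IC she must therefore receive at least $w-v_t=z_0+1$ when she reports truthfully and loses. But then she gains by bidding $w$ when her value is $v_t$, a contradiction. ∎

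**Limitation.** Our guarantee against ALL needs every reachable buyer to be well connected. Theorem 6 tolerates a periphery, but only when a gap in connectivity separates it from the core. Under MetaBand-2, a single buyer of connectivity one can cancel nearly the whole sale. Theorems 5, 8 and 9 show that, under their assumptions, no worst-case fallback guarantee is possible at $k=2$. We have not determined the exact constant for expected welfare when $k\ge5$, nor the best welfare guarantees of randomised mechanisms that pay rewards. As in [4], we do not consider collusion or false identities.

## 6 Conclusion

Every IC, IR and NR classical auction can be reproduced exactly on all 2-connected social networks by a mechanism that keeps these properties on every network. If exact reproduction is required only on $k$-connected networks, the seller can also be promised a complete classical auction that includes all her neighbours, on any network, with probability $1-1/\lfloor k/2\rfloor$. MetaBand attains this probability with one call to the classical mechanism, and no IC, IR and ND meta-mechanism attains a larger one.
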